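# Instance-wise memory–sample trade-offs for one-pass heavy hitter estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimator reads i.i.d. samples from an unknown distribution $P$ on $k$ symbols and must list the symbols of probability above $\gamma$, with error probability at most $\delta$. We determine for every $P$, up to logarithmic factors, how many samples it needs if it reads each sample once and keeps $S$ bits of memory. Let $\Delta_i=\min\{|p_i-\gamma|,\gamma\}>0$. For $\gamma\le 1/4$, $k\ge1/\gamma$ and $\delta\le1/50$, every estimator needs

$$\Omega\left(\Big(\max_i\frac{\gamma}{\Delta_i^2}+\frac1S\sum_i\frac{\min\{p_i,\gamma\}}{\Delta_i^2}\Big)\log\frac1\delta\right)$$

samples on a random relabeling of $P$. Two estimators match this bound up to polylogarithmic factors once $S$ is at least logarithmic. One of them only asks whether pairs of samples are equal, although it may report a symbol more than once. We also prove a general form of this link between memory and comparisons. If $S$ bits and one pass over $n$ samples distinguish two randomly relabeled distributions, then so do $\tilde O(nS)$ equality comparisons with known representatives. The resulting explicit lower bound is tight up to polylogarithmic factors for every pair of distributions, provided that $S$ is at least logarithmic and the initial memory may depend on the labeling.

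## I. INTRODUCTION

Finding the large clusters of a population from random members amounts to finding the symbols whose probability exceeds a threshold. Sarmasarkar, Reddy and Karamchandani [1] studied the instance-specific cost of this task under two oracles. The *direct* oracle, QM1, returns the value of a sample. The *pairwise* oracle, QM2, says only whether two samples are equal. Up to logarithms, their bound for the direct oracle is the maximum over symbols of an inverse divergence from the threshold. Their upper bound for the pairwise oracle is a sum of such terms.

The direct estimator of [1] owes its advantage to keeping a counter for every symbol. In applications such as network monitoring and caching, this is the resource that is missing. How many samples does a given distribution require when memory is limited? And does it still help to see the values? An estimator that sees them can hash, sketch, and spread its memory over many symbols, while a pairwise estimator can only watch a few stored samples.

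We answer both questions up to logarithmic factors, for estimators that read each sample once. Define

$$\Delta_i=\min\{|p_i-\gamma|,\gamma\},\qquad H_\infty=\max_i\frac{\gamma}{\Delta_i^2},\qquad H_1=\sum_i\frac{\min\{p_i,\gamma\}}{\Delta_i^2}.\tag{1}$$

Our contributions are as follows. The first two assume $\gamma\le1/4$, $k\ge1/\gamma$ and $\delta\le1/50$.

1. Every estimator with $S$ bits needs $\Omega((H_\infty+H_1/S)\log(1/\delta))$ samples on a random relabeling of $P$ (Theorem 2). The constant is universal, and the estimator may be designed with $P$ in mind.
2. Once $S$ is at least logarithmic, this rate is attained up to polylogarithmic factors without knowledge of $P$. It is attained both with direct queries (Theorem 1) and with pairwise queries (Theorem 3). The pairwise estimator may repeat a symbol in its output.
3. For any two randomly relabeled distributions, a bit of memory is worth at most polylogarithmically many comparisons per sample in the "altered setting" of [1] (Theorem 4).

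The maximum and the sum that appear in [1] thus reappear, with modified terms far from the threshold, as the two ends of one trade-off.

### A. Related Work

Pairwise queries on i.i.d. samples were studied for the mode in [2] and for thresholds in [1], in both cases with unlimited memory. Classical streaming algorithms such as [3] give guarantees for worst-case streams. Demaine, López-Ortiz and Munro [4] analyze counter-based algorithms on stochastic streams. Our pairwise estimator follows their idea of repeatedly sampling symbols to watch.

The closest lower bounds concern the *needle problem* [5], [6], which asks whether a symbol of probability $\gamma$ has been planted in a uniform distribution on a large alphabet. Lovett and Zhang [7] proved $nS\log n=\Omega(\gamma^{-2})$, and Braverman et al. [8] removed the logarithm. Theorem 2 extends this trade-off from the uniform background to every distribution and adds the dependence on $\delta$. The results of [7], [8] also cover several passes, which ours do not. Memory lower bounds for finding one slightly biased coordinate among many appear in [10]–[12].

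Memory–sample trade-offs have also been studied for individual properties, such as uniformity [13] and entropy [14], [15]; see the survey [16]. Theorem 4 applies to every pair of distributions.

Our proofs borrow three ideas. Lemma 3 starts from the one-pass information measure of Braverman, Garg and Woodruff [9]. Giving each occurrence of a symbol its own time interval is an idea from [7]. The single-interval estimate in Lemma 6 is in the spirit of the bound for estimating correlations in [17].

## II. PROBLEM FORMULATION

Let $X_1,X_2,\ldots$ be i.i.d. from $P=(p_1,\ldots,p_k)$. Zero probabilities are allowed. For the threshold problem we assume throughout that

$$0<\gamma\le1/4,\qquad k\ge1/\gamma,\qquad 0<\delta\le1/50,\qquad p_i\ne\gamma\ \text{ for all } i.$$

Note that $H_\infty\ge1/\gamma$ and $H_1\ge1/\gamma$. Logarithms are natural, and $c,C$ denote positive universal constants that may change from line to line. We consider two kinds of estimator.

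- **One-pass QM1.** The state is a binary string. On each sample, an arbitrary randomized rule maps the state and the sample to a new state. The rule may also print symbols on a write-only tape, and it may halt. Any clock is part of the state.
- **One-pass QM2.** The estimator also has $s$ registers, each holding one earlier sample. It never sees a value. It can compare the current sample with the registers, store it in a register, and print a stored sample. Such an estimator is a one-pass QM1 estimator with $O(s\log k)$ additional bits.

As in [1], an estimator is *$\delta$-true* if, for every distribution with no probability equal to $\gamma$, with probability at least $1-\delta$ it halts and the set of printed symbols is $\{i:p_i>\gamma\}$. Repetitions are allowed, which only strengthens the lower bound.

For a permutation $\sigma$ of $[k]$, let $\sigma P$ be the law of $\sigma(X_1)$. Let $n,S\ge1$ be integers. An estimator *uses $n$ samples and $S$ bits on $P$* if, when run on $\sigma P$ for a uniformly random $\sigma$, with probability at least $0.9$ it halts within $n$ samples and its state never exceeds $S$ bits. The relabeling prevents the names of the heavy hitters from being built into the update rule. Our upper bounds hold for every labeling.

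We write $D$ for Kullback–Leibler divergence and $d$ for its Bernoulli version. We also use

$$h^2(\mu,\nu)=\sum(\sqrt\mu-\sqrt\nu)^2,\qquad \mathsf V(\mu,\nu)=\frac12\sum\frac{(\mu-\nu)^2}{\mu+\nu}.$$

These satisfy $\mathsf V\le h^2\le D$, $\mathsf V\le1$ and $h^2\le2$.

## III. QM1 THRESHOLD ESTIMATOR

### A. Algorithm

Both estimators use a confidence-interval test like that of [1]. Given a set $B$ of symbols and $\eta\le1/2$, the procedure $\mathrm{Test}(B,\eta)$ tracks the fraction $\hat p_t$ of the next $t$ samples that fall in $B$. It stops as soon as

$$\big|\sqrt{\hat p_t}-\sqrt\gamma\big|>\sqrt{\beta_t/t},\qquad \beta_t=\log(4t^2/\eta).$$

It then answers *above* if $\hat p_t>\gamma$ and *below* otherwise. It needs two counters.

**Lemma 1.** *Let $p=P(B)$ and $\ell(p)=(\sqrt p-\sqrt\gamma)^{-2}$. With probability at least $1-\eta$, the test gives no wrong answer and, if $p\neq\gamma$, answers within $t_\eta(p)=\lceil C_0\,\ell(p)\log(\ell(p)/\eta)\rceil$ samples. Here $C_0$ is a universal constant. Moreover,*

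$$\ell(p_i)\le\frac{6\gamma}{\Delta_i^2},\qquad \sum_ip_i\,\ell(p_i)\le12\gamma H_1.\tag{2}$$

The direct estimator searches a balanced binary tree whose nodes are intervals of $[k]$ and whose leaves are single symbols, as in [18]. The search is shared among $s$ workers by work stealing [19]. All running tests read the same stream.

**Algorithm 1 (estimator for QM1).** Set $\eta=\delta/(2k)$ and $t_0=t_\eta(\gamma/2)$. Give each worker an empty stack, and give the root to one worker.

1. At an internal node $B$, run $\mathrm{Test}(B,\eta)$ for at most $t_0$ samples. If it answers *below*, discard $B$. Otherwise *open* $B$: push one child on the stack and move to the other.
2. At a leaf $i$, run $\mathrm{Test}(\{i\},\eta)$ until it answers. Print $i$ if the answer is *above*.
3. A worker without a node pops its own stack. If that stack is empty, it takes a node from any nonempty stack.
4. Halt when no node remains.

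### B. Sample Complexity Analysis

Put $L=\log(kH_\infty/\delta)$.

**Theorem 1.** *For every $s\ge1$, Algorithm 1 is $\delta$-true and prints no symbol twice. With probability at least $1-\delta$, it keeps $O(sL)$ bits and halts within $O\big((H_\infty+H_1/s)\,L\log k\big)$ samples.*

Our main result is the converse.

**Theorem 2.** *If a $\delta$-true one-pass QM1 estimator uses $n$ samples and $S$ bits on $P$, then*

$$n\ \ge\ c\Big(H_\infty+\frac{H_1}{S}\Big)\log\frac1\delta .$$

The argument has three steps. To classify a symbol, the estimator must often carry some trace of one occurrence until the next occurrence is due. A memory of $S$ bits carries only $O(S)$ such traces at a time. Finally, an estimator that cannot remember which symbols are very heavy cannot tell them from a possible new heavy hitter, and must spend memory on them too. This is why every symbol with $p_i>2\gamma$ contributes $1/\gamma$ to $H_1$, however easy it is to classify.

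For $S\ge CL$, Theorems 1 and 2 differ by a factor $O(L^3)$. In particular, up to logarithmic factors, $H_1/H_\infty$ bits are necessary and sufficient to match the sample complexity of unlimited memory. The following examples hold up to constants.

| Instance | $H_\infty$ | $H_1/H_\infty$ |
|---|---|---|
| All $p_i\le\gamma/2$ | $1/\gamma$ | $1/\gamma$ |
| All $p_i=(1\pm\varepsilon)\gamma$, with $\varepsilon\le1/2$ | $1/(\gamma\varepsilon^2)$ | $1/\gamma$ |
| Uniform on $m\le1/(2\gamma)$ of the symbols | $1/\gamma$ | $m$ |

For a Zipf law $p_i=p_1i^{-\alpha}$ with fixed $\alpha>1$ and $\gamma<p_1$, the ratio is $O(1)$. Indeed, let $p_1x^{-\alpha}=\gamma$. For $x/2\le i\le2x$ we have $\Delta_i\asymp\gamma|i-x|/x$, so these terms of $H_1$ sum to $O(H_\infty)$. The other terms sum to $O(x/\gamma)=O(H_\infty)$.

*Remark.* Some restriction on re-reading samples is necessary in Theorem 2. Take constant $\delta$ and the uniform law on $\lceil\gamma^{-3}\rceil$ symbols. On this instance it suffices to check that $O(1/\gamma)$ samples are distinct. With random access, this takes $\tilde O(\gamma^{-3/2})$ queries and polylogarithmic memory [20], [21].

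## IV. QM2 THRESHOLD ESTIMATOR

### A. Algorithm

If a register holds a sample of value $i$, then $\mathrm{Test}(\{i\},\eta)$ can be run with one pairwise query per new sample.

**Algorithm 2 (estimator for QM2).** Set $N=\lceil\gamma^{-1}\log(2/(\gamma\delta))\rceil$ and $\eta=\delta/(2N)$. For each new sample, do the following.

1. Compare it with every occupied register and update that register's test.
2. If a register was free when the sample arrived and fewer than $N$ tests have been started, store the sample in one free register. Its test begins with the next sample.
3. When a test answers, print its stored sample if the answer is *above*, and free the register.

Halt when $N$ tests have finished.

### B. Sample Complexity Analysis

**Theorem 3.** *Let $L_0=\log(H_\infty/\delta)$. For every $s\ge1$, Algorithm 2 is $\delta$-true. With probability at least $0.9$, it keeps $O(sL_0)$ bits besides its $s$ registers, makes $O(L_0^2H_1)$ pairwise queries, and halts within $O(L_0H_\infty+L_0^2H_1/s)$ samples.*

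A very heavy symbol is stored many times, but each of its tests is short in proportion. Neither the algorithm nor the bound involves $k$. By Theorem 2, no one-pass estimator with the same total memory improves on this sample bound by more than a factor $O(L^3)$ on any instance, even if it sees the values.

## V. MEMORY AND THE QM2 ALTERED SETTING

In the altered setting of [1], a representative of every symbol is given in advance. In each round the learner chooses a set $A\subseteq[k]$ and pays $|A|$ queries to compare a new sample with those representatives. The response has the law $P_A$ obtained from $P$ by merging all symbols outside $A$. For distributions $P\neq Q$ on $[k]$, $k\ge2$, define

$$\Gamma_S(P,Q)=\max_{A\ne\emptyset}\ \min\Big\{1,\frac S{|A|}\Big\}\,\mathsf V(P_A,Q_A).$$

Repeating the best round distinguishes $P$ from $Q$ with $O(1/\Gamma_S)$ samples and $O(S/\Gamma_S)$ queries.

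An *$S$-bit tester* is a one-pass QM1 machine with an $S$-bit state that can halt with the answer "$P$" or "$Q$". It reads samples from $\sigma P$ or $\sigma Q$, where $\sigma$ is uniformly random. Its update rule does not depend on $\sigma$. Its initial state may be any function of $\sigma$, so it too can be handed some representatives. It *separates* $P$ and $Q$ with $n$ samples if, under each hypothesis, it halts correctly within $n$ samples with probability at least $0.9$.

**Theorem 4.** *Let $P\ne Q$ be any distributions on $[k]$.*

*(i) If an $S$-bit tester separates them with $n$ samples, then*

$$n\log^2(2n)\ \ge\ \frac{c}{\Gamma_S(P,Q)\log^2k}.$$

*(ii) For every integer $s\ge1$, a tester with $O(s\log(k/\Gamma_s))$ bits separates them with $O(1/\Gamma_s)$ samples.*

Thus any $S$-bit tester with $n$ samples can be replaced by $\tilde O(n)$ rounds and $\tilde O(nS)$ comparisons in the altered setting.

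Part (i) applies in particular to testers with a fixed initial state. It therefore gives a lower bound for estimating any label-invariant property on which $P$ and $Q$ differ. For such testers the bound need not be tight, since $Q$ may be a relabeling of $P$.

For example, if all $p_i\asymp1/k$ and $|q_i-p_i|=O(\varepsilon/k)$, then $\Gamma_S=O(S\varepsilon^2/k)$. This gives lower bounds $\tilde\Omega(k/(S\varepsilon^2))$ for uniformity testing and entropy estimation. Those two problems are treated in [13], [15], and we claim no novelty for them.

## VI. PROOFS

### A. Proof of Lemma 1

The Chernoff bound gives $\mathbb P(t\,d(\hat p_t\|p)>\beta_t)\le2e^{-\beta_t}$, and these probabilities sum to less than $\eta$. Since $d(x\|y)\ge(\sqrt x-\sqrt y)^2$, with probability at least $1-\eta$ we have $|\sqrt{\hat p_t}-\sqrt p|\le\sqrt{\beta_t/t}$ for all $t$. On this event any answer is correct, and the test has answered once $t>4\ell(p)\beta_t$. This inequality holds at $t=t_\eta(p)$ if $C_0$ is large enough.

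If $p_i\le2\gamma$, then $\ell(p_i)=(\sqrt{p_i}+\sqrt\gamma)^2/\Delta_i^2\le6\gamma/\Delta_i^2$ and $p_i\le2\min\{p_i,\gamma\}$. If $p_i>2\gamma$, then $\ell(p_i)\le12/p_i$ and $\Delta_i=\gamma$. Both parts of (2) follow. ∎

### B. Proof of Theorem 1

The tree has fewer than $2k$ nodes, and each is tested at most once. Hence all tests satisfy Lemma 1 with probability at least $1-\delta$. We work on this event. No ancestor of a heavy hitter is discarded and every tested leaf is classified correctly, so the output is correct.

*Total work.* An opened node $B$ has $P(B)>\gamma/2$, and therefore $\sum_{i\in B}\min\{p_i,\gamma\}>\gamma/2$. Since $\sum_i\min\{p_i,\gamma\}\le\gamma^2H_1$, at most $2\gamma H_1$ nodes are opened at each depth. So $O(\gamma H_1\log k)$ nodes are tested. Each test lasts at most $t_0=O(L/\gamma)$ samples, except at leaves with $p_i>\gamma/2$. By (2), the tests at those leaves last $O(LH_1)$ samples in total. The total duration of all tests is thus $W=O(H_1L\log k)$.

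*Samples.* There are at most $W/s$ samples during which all workers are busy. During any other sample all stacks are empty, so a test is running on the path from the root to the node that finishes last. The tests on one path last $O(H_\infty L\log k)$ samples in total.

*Memory.* The nodes on a worker's stack are siblings of its current node or of that node's ancestors. The stack is therefore described by one bit per depth. The current node and the two counters take $O(L)$ bits. ∎

### C. Proof of Theorem 2

We first record some elementary inequalities.

**Lemma 2.** *Let $\mu,\nu$ be distributions and $\mu_a=(1-a)\mu+a\nu$.*

*(a) If $\epsilon\sim\mathrm{Ber}(a)$ with $a\le1/2$, and $Y$ has law $\mu$ or $\nu$ according as $\epsilon=0$ or $1$, then $I(\epsilon;Y)\ge a\mathsf V(\mu,\nu)/6$.*

*(b) If $1/8\le a'\le7/8$, then $D(\mu_a\|\mu_{a'})\le16(a-a')^2\mathsf V(\mu,\nu)$.*

*(c) If $0\le f\le1$, then $\mathbb E_\mu f\le2\mathbb E_\nu f+2h^2(\mu,\nu)$.*

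*(d) For real $f$, $|\mathbb E_\mu f-\mathbb E_\nu f|\le h(\mu,\nu)\sqrt{2\mathbb E_\mu f^2+2\mathbb E_\nu f^2}$.*

*Proof.* For (a), $I\ge aD(\nu\|\mu_a)\ge a\mathsf V(\nu,\mu_a)\ge a\frac{(1-a)^2}{1+a}\mathsf V(\mu,\nu)$. For (b), bound $D$ by the $\chi^2$ divergence and use $\mu_{a'}\ge(\mu+\nu)/8$. For (c), use $\mu\le2\nu+2(\sqrt\mu-\sqrt\nu)^2$. For (d), factor $\mu-\nu=(\sqrt\mu-\sqrt\nu)(\sqrt\mu+\sqrt\nu)$ and apply Cauchy–Schwarz. ∎

For random variables $U,U'$, let $b(U;U')$ be the value of $h^2$ between their joint law and the product of their marginals. Then $b(U;U')\le\min\{2,I(U;U')\}$.

**Finite state.** Send the estimator to an absorbing "abort" state as soon as its state exceeds $S$ bits. Treat "halted" as another absorbing state. The state now has entropy at most $CS$ under any distribution.

**Groups.** We shall choose disjoint subsets of $[k]$, called *groups*. A uniform $\sigma$ can be written as $\sigma_0\circ Z$, where $\sigma_0$ is uniform and $Z$ applies an independent uniform permutation $Z_g$ to each group $g$. Fix a value of $\sigma_0$ under which the machine halts within $n$ samples with probability at least $0.9$. Rename the symbols so that $\sigma_0$ is the identity.

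**Candidates.** Choose rates $\rho_i\ge2p_i$. For each $i$, let *candidates* of index $i$ arrive as an independent Poisson process of rate $\rho_i$. A candidate $c$ has a time $t_c$, an index $i_c$ and a label $Z(i_c)$. It is *kept* if an independent bit $\epsilon_c$ equals $1$. For index $i$ this has probability $a_i=p_i/\rho_i\le1/2$.

The labels of the kept candidates before time $T$ are fed to the machine. Given $Z$, they are i.i.d. from $ZP$ and arrive at rate $1$. We take $T=4n$. Fewer than $n$ samples arrive with probability at most $(4e^{-3})^n<0.2$, so the machine halts by time $T$ with probability at least $0.7$.

Let $\mathcal C$ consist of $Z$ and the times and indices of all candidates. Let $M_v$ be the state just before time $v$, and put $R_g=\sum_{i\in g}\rho_i$. We use the Mecke formula [22, Theorem 4.1]: for a Poisson process $\Pi$ of rate $\rho$ and $G\ge0$,

$$\mathbb E\sum_{t\in\Pi}G(t,\Pi)=\rho\int\mathbb E\,G(t,\Pi\cup\{t\})\,dt.$$

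**Traces.** For $t_c<v\le T$, let $\mu_{c,v}$ and $\nu_{c,v}$ be the laws of $M_v$, given $\mathcal C$ and $M_{t_c}$, when $\epsilon_c$ is forced to be $0$ and $1$ respectively. Put $f_c(v)=\mathsf V(\mu_{c,v},\nu_{c,v})$. This depends only on $M_{t_c}$, the label of $c$, and the indices and labels of the candidates in $(t_c,v)$.

If $c$ belongs to a group, let $t_c^+$ be the time of the next candidate of that group, or $T$ if that is earlier. For an index $i$ in a group, define

$$\Lambda_i=\mathbb E\sum_{c:\ i_c=i,\ t_c<T}f_c(t_c^+).$$

The next three lemmas are the three steps described after Theorem 2.

**Lemma 3.** *If $R_g\ge\gamma$ for every group, then $\displaystyle\sum_g\sum_{i\in g}\frac{a_i\Lambda_i}{R_g}\le CS\,(T+1/\gamma)$.*

*Proof.* Fix $v\le T$ and condition on $\mathcal C$. Reveal the states and the bits in time order. The chain rule and the Markov property show that $\sum_{c:t_c<v}I(\epsilon_c;M_v\mid M_{t_c})$ is at most the entropy of $M_v$. By Lemma 2(a),

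$$\mathbb E\sum_{c:\,t_c<v}a_{i_c}f_c(v)\le CS.\tag{3}$$

For $i\in g$, let $U_i(v)=\sum_{c:i_c=i}f_c(v)\mathbf 1\{t_c<v\le t_c^+\}$. This depends only on $Z$ and on what happens before time $v$. The sum defining $\Lambda_i$ equals $U_i(T)$ plus the sum of $U_i(v)$ over the candidate times $v<T$ of group $g$. The Mecke formula gives

$$\Lambda_i=R_g\int_0^T\mathbb EU_i(v)\,dv+\mathbb EU_i(T).$$

By (3), $\sum_ia_i\mathbb EU_i(v)\le CS$ for every $v$. The lemma follows. ∎

**Lemma 4.** *If an index $x$ lies in a group, $p_x\le2\gamma$ and $\rho_x=4\gamma$, then $\Lambda_x\ge c\,(\gamma/\Delta_x)^2\log(1/\delta)$.*

*Proof.* Put $r^\pm=\gamma\pm\theta\Delta_x$ with $\theta\in(1/3,1/2)$. Let $\mathbb P^\pm$ be the experiments in which candidates of index $x$ are kept with probability $a^\pm=r^\pm/(4\gamma)\in[1/8,3/8]$, and nothing else changes.

Given $Z$, the samples are again i.i.d., and $Z(x)$ has probability $r^\pm/(1-p_x+r^\pm)$. This expression is increasing in the rate. It equals $\gamma$ at a rate whose distance from $\gamma$ is $\gamma\Delta_x/(1-\gamma)\le\Delta_x/3$. So $Z(x)$ is above the threshold under $\mathbb P^+$ and below it under $\mathbb P^-$. By avoiding finitely many values of $\theta$, we ensure that no probability equals $\gamma$.

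The *windows* $[t_c,t_c^+)$ with $i_c=x$ and $t_c<T$ are disjoint, and each contains one candidate of index $x$. Let $\omega$ consist of $\mathcal C$, the states at the endpoints of these windows, and $M_T$. Given $\mathcal C$, these states form a Markov chain. Its transitions outside the windows are the same in all three experiments. Inside a window, the transition is a mixture of $\mu_{c,t_c^+}$ and $\nu_{c,t_c^+}$, with weight $a_x$ or $a^\pm$ on the latter. Since $|a^\pm-a_x|\le\Delta_x/(2\gamma)$, the chain rule and Lemma 2(b) give

$$D(\mathbb P_\omega\|\mathbb P^\pm_\omega)\le4(\Delta_x/\gamma)^2\Lambda_x.\tag{4}$$

The output tape is not part of $\omega$, so we treat it separately. Let $\pi^\pm(\omega)$ be the conditional probability under $\mathbb P^\pm$ that $Z(x)$ is printed before time $T$. We claim that $\pi^+\le5\pi^-$.

Given $\omega$, the pieces of the run between consecutive recorded times are independent. Outside the windows they have the same law under $\mathbb P^+$ and $\mathbb P^-$. In a window ending in state $m$, the conditional probability of printing $Z(x)$ is

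$$\frac{(1-a^\pm)\mu'(m)+a^\pm\nu'(m)}{(1-a^\pm)\mu(m)+a^\pm\nu(m)},$$

where $\mu',\nu'$ are the parts of $\mu=\mu_{c,t_c^+}$ and $\nu=\nu_{c,t_c^+}$ on which printing occurs. Passing from $a^-$ to $a^+$ multiplies the numerator by at most $3$ and the denominator by at least $5/7$. So in each piece the printing probability under $\mathbb P^-$ is at least one fifth of that under $\mathbb P^+$. If each of several independent events is retained independently with probability $1/5$, their union keeps at least one fifth of its probability. This proves the claim.

Let $E^+$ be the event that the machine has halted by time $T$ and $\pi^+\le1/2$. Let $E^-=\{\pi^+>1/2\}$. The estimator is $\delta$-true, so $\mathbb P^+(E^+)\le2\delta$. On $E^-$ we have $\pi^->1/10$, so $\mathbb P^-(E^-)\le10\delta$. One of the two events has $\mathbb P$-probability at least $0.35$. By data processing, one of the divergences in (4) is at least $d(0.35\|10\delta)\ge c\log(1/\delta)$. ∎

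**Lemma 5.** *If the groups are pairs $g=\{i(g),x(g)\}$ of indices with positive rates, then*

$$\sum_g\frac{\Lambda_{x(g)}}{\rho_{x(g)}}\le4\sum_g\frac{\Lambda_{i(g)}}{\rho_{i(g)}}+CST.$$

*Proof.* Fix $t<T$, and order the groups by the time of their first candidate after $t$. Let $\mathcal D_{g,t}$ consist of $M_t$, the times and indices of all candidates after $t$, and the permutations $Z_{g'}$ of the groups that precede $g$.

The future times and indices are independent of $(M_t,Z)$. Conditioning on them and applying the chain rule in the chosen order gives

$$\sum_gb(Z_g;\mathcal D_{g,t})\le\sum_gI(Z_g;\mathcal D_{g,t})=I(Z;M_t)\le CS.\tag{5}$$

Suppose a candidate $c$ of group $g$ with label $y$ is inserted at time $t$. The labels of all candidates in $(t,t_c^+)$ are determined by $\mathcal D_{g,t}$. Hence $f_c(t_c^+)=\Phi_{g,t}(y,\mathcal D_{g,t})$ for a function $\Phi_{g,t}$ with values in $[0,1]$. By the Mecke formula, for either $j\in g$,

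$$\frac{\Lambda_j}{\rho_j}=\int_0^T\mathbb E\,\Phi_{g,t}(Z_g(j),\mathcal D_{g,t})\,dt.$$

If $Z_g$ were independent of $\mathcal D_{g,t}$, the integrand would be the same for both choices of $j$. Applying Lemma 2(c) twice, once in each direction between the joint and product laws, gives

$$\mathbb E\,\Phi_{g,t}(Z_g(x(g)),\mathcal D_{g,t})\le4\,\mathbb E\,\Phi_{g,t}(Z_g(i(g)),\mathcal D_{g,t})+6\,b(Z_g;\mathcal D_{g,t}).$$

Sum over $g$, use (5), and integrate over $t$. ∎

*Proof of Theorem 2.* We make two choices of groups. Indices outside the groups always have $\rho_i=2p_i$.

First, let the groups be the singletons $\{x\}$ with $p_x\le2\gamma$, and set $\rho_x=4\gamma$. There is at least one, because $k\ge1/\gamma$. Since $\Lambda_x\le4\gamma T$, Lemma 4 gives $T\ge c(\gamma/\Delta_x^2)\log(1/\delta)$ for each such $x$. Every other index has $\Delta_i=\gamma\ge\Delta_x$. Therefore

$$T\ge cH_\infty\log(1/\delta),\tag{6}$$

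and in particular $1/\gamma\le CT$. Here $a_x/R_{\{x\}}=p_x/(16\gamma^2)$, so Lemmas 3 and 4 give

$$\log(1/\delta)\sum_{x:\,p_x\le2\gamma}\frac{p_x}{\Delta_x^2}\le CST.\tag{7}$$

Second, let $m_+$ be the number of indices with $p_i>2\gamma$. Since $m_+<1/(2\gamma)\le k/2$, we can pair each such $i$ with its own index $x$ satisfying $p_x\le2\gamma$. Let these pairs be the groups, with $\rho_i=2p_i$ and $\rho_x=4\gamma$. Then $a_i=1/2$ and $R_g\le2\rho_i$, so Lemma 3 gives $\sum_g\Lambda_{i(g)}/\rho_{i(g)}\le CST$. Lemma 4 gives $\Lambda_{x(g)}\ge c\log(1/\delta)$. By Lemma 5,

$$\log(1/\delta)\,\frac{m_+}{\gamma}\le CST.\tag{8}$$

Adding (7) and (8) yields $H_1\log(1/\delta)\le CST$. Together with (6) and $T=4n$, this proves the theorem. ∎

### D. Proof of Theorem 3

Every test ends almost surely, by the law of large numbers. Whether a sample will be stored is decided before it arrives. The stored samples $Y_1,\ldots,Y_N$ are therefore i.i.d. from $P$.

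Some heavy hitter is missing from them with probability at most $\gamma^{-1}(1-\gamma)^N\le\delta/2$. Some test violates Lemma 1 with probability at most $N\eta=\delta/2$. Hence the estimator is $\delta$-true.

If no test violates Lemma 1, then each lasts $O(L_0H_\infty)$ samples, so its counters take $O(L_0)$ bits. The number of queries is then at most $W=\sum_jt_\eta(p_{Y_j})$. By (2),

$$\mathbb EW=O(NL_0\gamma H_1)=O(L_0^2H_1).$$

By Markov's inequality, $W\le20\,\mathbb EW$ with probability at least $0.95$.

At each sample, either a test is started, or all $s$ registers are occupied, or all $N$ tests have already been started. These cases account for at most $N$, $W/s$ and $O(L_0H_\infty)$ samples respectively. Finally, $N=O(L_0H_\infty)$. ∎

### E. Proof of Theorem 4

We begin with part (i). Let $T$ be a power of two with $4n\le T<8n$. Feed the tester a Poisson stream on $[0,T)$ in which the label $\sigma(i)$ has rate $p_i$. Let $\phi$ indicate that it has halted with the first of its two answers, and regard $\psi=\mathbb E\phi$ as a function of the rates. This function is smooth. As in Section VI-C, at least $n$ samples arrive with probability at least $0.8$, so separation implies $\psi(P)-\psi(Q)\ge0.6$.

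We bound the derivative $\partial_z\psi$ in a direction $z\in\mathbb R^k$. In the next two lemmas, $P$ denotes an arbitrary distribution of full support. For $g\subseteq[k]$, put

$$z(g)=\sum_{i\in g}z_i,\qquad \|z\|_g^2=\sum_{i\in g}\frac{z_i^2}{p_i}.$$

Call $z$ *balanced* on a partition of $[k]$ if $z(g)=0$ for each part $g$. Write $\mathrm{top}_S$ for the sum of the $S$ largest entries of a nonnegative vector, padded with zeros if necessary. It is subadditive, and

$$\sum_gw_g\iota_g\le C\,\mathrm{top}_S(\iota)\quad\text{whenever } 0\le w_g\le C \text{ and } \sum_gw_g\le CS.\tag{9}$$

**Lemma 6.** *If $z$ is balanced on a partition and $\iota_g=\|z\|_g^2$, then $|\partial_z\psi(P)|\le C\log T\sqrt{T\,\mathrm{top}_S(\iota)}$.*

*Proof.* Use the parts as groups and fix any $\sigma_0$. Generate the stream from candidates with $\rho_i=2p_i$, so that the signs $\xi_c=2\epsilon_c-1$ are fair. Let $\zeta_i=z_i/p_i$. Moving to $P+\theta z$ changes the keeping probabilities to $(1+\theta\zeta_i)/2$. Hence

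$$\partial_z\psi=\mathbb E\Big[\phi\sum_{c:\,t_c<T}\xi_c\zeta_{i_c}\Big].\tag{10}$$

*Step 1: assigning candidates to intervals.* Consider the dyadic subintervals $J$ of $[0,T)$ of lengths $1/2,1,\ldots,T$. Call $g$ *eligible* for $J$ if $\lambda_g:=2P(g)|J|\le1$. Every group is eligible at length $1/2$.

A candidate is *crowded* if its interval of length $1/2$ contains another candidate of its group. Since the signs are independent and fair, the crowded candidates contribute to (10) at most

$$\Big(\mathbb E\sum_{c\text{ crowded}}\zeta_{i_c}^2\Big)^{1/2}\le\Big(2T\sum_gP(g)\iota_g\Big)^{1/2}\le\sqrt{2T\,\mathrm{top}_S(\iota)}$$

in absolute value.

Assign every other candidate to the longest dyadic interval in which it is alone in its group and its group is eligible. Thus the sole candidate of an eligible group $g$ in $J$ is assigned to $J$ exactly when $J=[0,T)$, or $\lambda_g>1/2$, or the sibling of $J$ contains a candidate of $g$. Let $\chi_g$ indicate this condition, and set $\chi_g=0$ for ineligible groups. For $J\ne[0,T)$ we have $\mathbb E\chi_g\le2\lambda_g$.

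Fix $J$. If $g$ is eligible and has exactly one candidate $c$ in $J$, put $u_g=\chi_g\zeta_{i_c}$ and $\xi_g=\xi_c$. Otherwise put both equal to $0$. The candidates assigned to $J$ contribute $Y_J=\sum_gu_g\xi_g$ to the sum in (10). Sums over $g$ below run over eligible groups.

*Step 2: two memory bounds.* Let $M,M'$ be the states at the two ends of $J$. For each group, let $W_g$ record the times and indices of its candidates in $J$, together with $(Z_g,\chi_g)$ if there is at least one such candidate. Put

$$W=(W_g)_g,\qquad \mathcal D_g=\big(M,(W_{g'})_{g'\ne g}\big),\qquad b_g=b\big((Z_g,\chi_g);\mathcal D_g\big).$$

The times and indices of the candidates of $g$ in $J$ are independent of $(Z_g,\chi_g,\mathcal D_g)$.

Given $W$, the pairs $(Z_g,\chi_g)$ are independent. An eligible group has no candidate in $J$ with probability at least $1/e$. Therefore

$$CS\ \ge\ \sum_gI(Z_g,\chi_g;M\mid W)\ \ge\ \frac1e\sum_gI(Z_g,\chi_g;\mathcal D_g)\ \ge\ \frac1e\sum_gb_g.\tag{11}$$

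Given $\mathcal D_g$, compare two laws of $M'$: one where group $g$ feeds nothing during $J$, and one where it feeds only the label $y$ at time $t$. Let $\Phi_g(y,\mathcal D_g)$ be the value of $\mathsf V$ between them, averaged over $t\in J$. Let $\bar\Phi_g$ be its mean when $y$ is uniform in $g$ and independent of $\mathcal D_g$.

Given $(M,W)$, the bits in $J$ are independent, so their mutual informations with $M'$ sum to at most $CS$. Applying Lemma 2(a) to the candidates that are alone in their groups gives

$$\sum_g\sum_{i\in g}2p_i|J|\,e^{-\lambda_g}\,\mathbb E\,\Phi_g(Z_g(i),\mathcal D_g)\le CS.$$

By Lemma 2(c), $\bar\Phi_g\le2\,\mathbb E\,\Phi_g(Z_g(i),\mathcal D_g)+2b_g$ for every $i\in g$. With (11), this yields

$$\sum_g\lambda_g\bar\Phi_g\le CS.\tag{12}$$

*Step 3: the coefficients are hard to predict.* Let $V$ consist of $M$ and the times and labels of all candidates in $J$. Put $m_g=\mathbb E[u_g\mid V,\mathcal D_g]$. We claim that

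$$\mathbb E\,m_g^2\le32\,|J|\,\iota_gb_g.\tag{13}$$

Condition on $g$ having exactly one candidate in $J$. This has probability at most $\lambda_g$, and otherwise $m_g=0$. The candidate's index $i$ has law $P(\cdot\mid g)$, and

$$m_g=\mathbb E[\chi_g\zeta_i\mid Z_g(i),\mathcal D_g]=:\kappa(Z_g(i),\mathcal D_g).$$

Let $K$ be its second moment, and let $i'$ be an independent copy of $i$. Balance gives $\mathbb E\zeta_i=0$, so

$$K=\mathbb E\big[\zeta_i\,\chi_g\big(\kappa(Z_g(i),\mathcal D_g)-\kappa(Z_g(i'),\mathcal D_g)\big)\big].$$

For fixed $i,i'$, the laws of $(\chi_g,Z_g(i),\mathcal D_g)$ and $(\chi_g,Z_g(i'),\mathcal D_g)$ are each within Hellinger distance $\sqrt{b_g}$ of the same product law. Lemma 2(d), followed by Cauchy–Schwarz over $i,i'$, gives $K\le2\sqrt{b_g}\sqrt{\mathbb E\zeta_i^2}\sqrt{4K}$. Since $\mathbb E\zeta_i^2=\iota_g/P(g)$, we get $K\le16b_g\iota_g/P(g)$. Multiplying by $\lambda_g$ proves (13).

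*Step 4: one interval.* Given $V$, the signs in $J$ and the state $M'$ are jointly independent of $u$. For $J=[0,T)$, it follows that

$$|\mathbb E\,\phi Y_J|=\Big|\mathbb E\Big[\phi\sum_g\xi_g\,\mathbb E[u_g\mid V]\Big]\Big|\le\Big(\sum_g\mathbb E\,m_g^2\Big)^{1/2}\le C\sqrt{T\,\mathrm{top}_S(\iota)},$$

by (9), (11) and (13).

Now let $J\neq[0,T)$. Put $\alpha_g=\mathbb E[\xi_g\mid V,M']$ and $\Sigma=\mathbb E[\alpha\alpha^{\mathsf T}\mid V]$. Then

$$\hat Y_J:=\mathbb E[Y_J\mid\mathcal C,M,M']=u^{\mathsf T}\alpha,\qquad \mathbb E\hat Y_J^2=\mathbb E[u^{\mathsf T}\Sigma u].$$

Jensen's inequality gives $0\preceq\Sigma\preceq\mathrm{Id}$. If $g$ has one candidate in $J$, Bayes' rule shows that $\Sigma_{gg}$ is the value of $\mathsf V$ between the laws of $M'$ for the two values of its sign.

Order the groups, and let $m'_g=\mathbb E[u_g\mid V,(u_{g'})_{g'<g}]$. Then $\mathbb E(m_g')^2\le\mathbb E\,m_g^2$. Given $V$, the coordinates of $u-m'$ are orthogonal, with second moments at most those of $u$. Consequently

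$$\mathbb E\hat Y_J^2\le2\sum_g\mathbb E[\Sigma_{gg}u_g^2]+2\sum_g\mathbb E\,m_g^2.$$

Lemma 2(c) and $\mathbb E\chi_g\le2\lambda_g$ give

$$\mathbb E[\Sigma_{gg}u_g^2]\le\sum_{i\in g}2p_i|J|\,\zeta_i^2\,\mathbb E[\chi_g\Phi_g(Z_g(i),\mathcal D_g)]\le2|J|\,\iota_g\,(4\lambda_g\bar\Phi_g+2b_g).$$

By (9) and (11)–(13), we conclude that $\mathbb E\hat Y_J^2\le C|J|\,\mathrm{top}_S(\iota)$.

*Step 5: summing.* Fix a length less than $T$. Condition on $\mathcal C$ and on the states at the endpoints of all intervals of that length. This determines $\phi$, and by the Markov property it replaces each $Y_J$ by $\hat Y_J$. The $\hat Y_J$ are martingale differences in time order. Hence

$$\Big|\mathbb E\Big[\phi\sum_JY_J\Big]\Big|\le\Big(\sum_J\mathbb E\hat Y_J^2\Big)^{1/2}\le C\sqrt{T\,\mathrm{top}_S(\iota)}.$$

There are $O(\log T)$ lengths. Averaging over $\sigma_0$ completes the proof. ∎

The next lemma reduces a general direction to balanced ones.

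**Lemma 7.** *Let $z([k])=0$, and with $0/0=0$ define*

$$G=\max_{A\neq\emptyset}\ \min\Big\{1,\frac S{|A|}\Big\}\Big(\|z\|_A^2+\frac{z(A^c)^2}{P(A^c)}\Big).$$

*Then $z$ is a sum of $O(\log k)$ vectors $v$, each balanced on some partition for which $\mathrm{top}_S\big((\|v\|_g^2)_g\big)\le24G$.*

*Proof.* Assume $p_1\ge\cdots\ge p_k$. Taking $|A|\le S$ shows that $\mathrm{top}_S((z_i^2/p_i)_i)\le G$. For a power of two $K\le k$, put

$$F_K=\sum_{i\ge K}z_i,\qquad \tau_K=\sum_{i\ge K}p_i,\qquad e_K=\frac{F_K^2}{K\tau_K}.$$

We have $F_1=0$. For $K\ge2$, the choice $A=\{1,\ldots,K-1\}$ shows that $\min\{S,K\}\,e_K\le G$.

Each residue class $g$ modulo $K$ satisfies

$$P(g)\ge p_K+p_{2K}+\cdots\ge c_K:=\max\{p_K,\tau_K/K\}.$$

Define $y_K=(F_K/K)\sum_gP(\cdot\mid g)$, summing over these classes. Then $\|y_K\|_g^2\le e_K$. For $K>k$, set $F_K$, $e_K$ and $y_K$ to zero. The vectors

$$v_K=z\,\mathbf 1_{[K,2K)}-y_K+y_{2K},\qquad K\le k,$$

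sum to $z$. We split each of them into three balanced vectors.

A class $g$ modulo $K$ contains at most one index $i(g)\in[K,2K)$. Terms involving $i(g)$ are zero if there is none. The class totals

$$\beta_g=v_K(g)=z_{i(g)}-F_K/K+F_{2K}/K$$

sum to zero. Both $\|v_K\|_g^2$ and $\beta_g^2/c_K$ are at most

$$3\big(z_{i(g)}^2/p_{i(g)}+e_K+2e_{2K}\big).$$

So each of these two families has $\mathrm{top}_S$ at most $12G$.

Let $v'=\sum_g\beta_gP(\cdot\mid g)$. The vector $v_K-v'$ is balanced on the classes. Also $\|v_K-v'\|_g^2=\|v_K\|_g^2-\beta_g^2/P(g)\le\|v_K\|_g^2$. This is the first vector.

To split $v'$, lay the positive $\beta_g$ end to end along a segment. Do the same with the absolute values of the negative ones. Join two classes $g,g'$ if their subsegments overlap in a length $\beta_{gg'}>0$. Reading from left to right, each overlap brings in a new class, so the resulting graph is a forest. The vector $v'$ is the sum over its edges of

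$$\pm\beta_{gg'}\big(P(\cdot\mid g)-P(\cdot\mid g')\big).$$

Root each tree, and split the edges by the parity of the parent's depth. Each half is a disjoint union of stars. The vector carried by a star with center $g$ sums to zero on the union of its classes. Its squared norm there is at most

$$\frac{(\sum_{g'}\beta_{gg'})^2+\sum_{g'}\beta_{gg'}^2}{c_K}\le\frac{2\beta_g^2}{c_K}.$$

Each half is therefore balanced on a partition with $\mathrm{top}_S$ at most $24G$. ∎

*Proof of Theorem 4(i).* First suppose that $P$ and $Q$ have full support. Apply Lemmas 6 and 7 at $P_\theta=(1-\theta)P+\theta Q$, with $z=Q-P$. Since $P_\theta\ge\min\{\theta,1-\theta\}(P+Q)$, we have $G\le2\Gamma_S(P,Q)/\min\{\theta,1-\theta\}$. The derivative is linear in the direction, so integration over $\theta$ gives

$$|\psi(P)-\psi(Q)|\le C\log k\,\log T\sqrt{T\,\Gamma_S(P,Q)}.$$

By continuity this holds for all $P$ and $Q$. The left side is at least $0.6$ and $T<8n$, which proves (i). ∎

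*Proof of Theorem 4(ii).* Let $A$ attain $\Gamma_s$. Cut the label range into $\lceil|A|/s\rceil$ intervals, each containing at most $s$ labels of $\sigma(A)$. The *cells* of an interval are those labels, taken singly, and the rest of the interval.

Let $p_B,q_B$ be the masses of a cell $B$ under $\sigma P$ and $\sigma Q$. By data processing, the sum of $(p_B-q_B)^2/(p_B+q_B)$ over all cells is at least $2\mathsf V(P_A,Q_A)$. Hence the cells of some interval contribute an amount $\Xi\ge\Gamma_s$.

Give each of these cells the weight $(q_B-p_B)/(q_B+p_B)$, rounded toward zero to a multiple of $1/\lceil4/\Gamma_s\rceil$. Give weight $0$ to null cells and to all labels outside the interval. The mean weight of a sample under $\sigma Q$ exceeds that under $\sigma P$ by at least $\Xi-\Gamma_s/2\ge\Xi/2$. Both second moments are at most $\Xi$.

The tester adds the weights of $n=\lceil200/\Gamma_s\rceil$ samples and answers "$Q$" if the sum exceeds the midpoint of its two means. By Chebyshev's inequality, it errs with probability at most $16/(n\Xi)<0.1$. Rounding the midpoint down to the same grid does not change the answer.

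The initial state holds the interval, its labels from $\sigma(A)$, the weights and the midpoint. With the running sum and a counter, these take $O(s\log(k/\Gamma_s))$ bits. ∎

## REFERENCES

[1] S. Sarmasarkar, K. S. Reddy, and N. Karamchandani, "Query complexity of heavy hitter estimation," arXiv:2005.14425, 2020.

[2] D. Shah, T. Choudhury, N. Karamchandani, and A. Gopalan, "Sequential mode estimation with oracle queries," *AAAI*, 2020.

[3] J. Misra and D. Gries, "Finding repeated elements," *Science of Computer Programming*, 1982.

[4] E. D. Demaine, A. López-Ortiz, and J. I. Munro, "Frequency estimation of internet packet streams with limited space," *ESA*, 2002.

[5] A. Andoni, A. McGregor, K. Onak, and R. Panigrahy, "Better bounds for frequency moments in random-order streams," preprint, 2008.

[6] M. Crouch, A. McGregor, G. Valiant, and D. P. Woodruff, "Stochastic streams: Sample complexity vs. space complexity," *ESA*, 2016.

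[7] S. Lovett and J. Zhang, "Streaming lower bounds and asymmetric set-disjointness," *FOCS*, 2023; arXiv:2301.05658.

[8] M. Braverman, S. Garg, Q. Li, S. Wang, D. P. Woodruff, and J. Zhang, "A new information complexity measure for multi-pass streaming with applications," *STOC*, 2024; arXiv:2403.20283.

[9] M. Braverman, S. Garg, and D. P. Woodruff, "The coin problem with applications to data streams," *FOCS*, 2020.

[10] O. Shamir, "Fundamental limits of online and distributed algorithms for statistical learning and estimation," *NeurIPS*, 2014.

[11] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," *STOC*, 2016.

[12] Y. Dagan and O. Shamir, "Detecting correlations with little memory and communication," *COLT*, 2018.

[13] I. Diakonikolas, T. Gouleakis, D. M. Kane, and S. Rao, "Communication and memory efficient testing of discrete distributions," *COLT*, 2019; arXiv:1906.04709.

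[14] M. Aliakbarpour, A. McGregor, J. Nelson, and E. Waingarten, "Estimation of entropy in constant space with improved sample complexity," arXiv:2205.09804, 2022.

[15] "Optimal sample complexity for streaming entropy estimation," arXiv:2612.32352, 2026.

[16] T. Berg, O. Ordentlich, and O. Shayevitz, "Statistical inference with limited memory: A survey," arXiv:2312.15225.

[17] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," *STOC*, 2019; arXiv:1901.09100.

[18] G. Cormode and S. Muthukrishnan, "An improved data stream summary: The count-min sketch and its applications," *Journal of Algorithms*, 2005.

[19] R. D. Blumofe and C. E. Leiserson, "Scheduling multithreaded computations by work stealing," *Journal of the ACM*, 1999.

[20] P. Beame, R. Clifford, and W. Machmouchi, "Element distinctness, frequency moments, and sliding windows," *FOCS*, 2013.

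[21] L. Chen, C. Jin, R. R. Williams, and H. Wu, "Truly low-space element distinctness and subset sum via pseudorandom hash functions," *SODA*, 2022.

[22] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.
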